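# Locate, Then Estimate: A Short Proof of the RIP for the Constrained Random Demodulator

Claude

*Autonomous unpublished manuscript*

***Abstract*—Harms, Bajwa and Calderbank showed that a random demodulator keeps the restricted isometry property (RIP) when its modulating signs are dependent over a limited distance. We give a short, self-contained proof. Suppose that the signs have a common mean, that their past and future are independent across a gap $\ell$, and that the expected Gram matrix has distortion at most $\delta-\gamma$ on $S$-sparse vectors, where $0<\gamma\le\delta<1$. If the sampling rate $R$ divides the bandwidth $W$ and $R\ge \mathrm C\ell\gamma^{-2}S\log^4W$, then the RIP of order $S$ holds with constant $\delta$, with probability at least $1-W^{-1}$. The original condition has $\ell^3$ and $\log^6W$. The proof rests on a scalar Chernoff bound and a two-stage estimator for the square of a mean. It needs no symmetrization, covering numbers, chaining of increments, or concentration theorem for suprema.**

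## I. Introduction

An analog-to-digital converter pays for speed with resolution, so there is good reason to sample a wideband signal slowly when it contains only a few tones. The *random demodulator* (RD) of Tropp et al. [1] does this by multiplying the signal by random signs and integrating over long windows. Its signs still switch at the Nyquist rate. The *constrained random demodulator* (CRD) of Harms, Bajwa and Calderbank allows them to be dependent, so that they can switch less often. The main guarantee for the CRD is a restricted isometry theorem, stated in [2, Theorem 1] and proved in [3].

That proof divides the rows into independent groups and then follows [1]. It therefore depends on the estimate of Rudelson and Vershynin [4], which uses symmetrization, Dudley's entropy integral and covering numbers. It also needs a tail inequality for sums in a normed space. In this paper we prove the theorem without these tools.

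### A. Our Contributions

Our contribution is the proof, whose main step is a lemma about a single number. To estimate $t^2$ from bounded samples with mean $t$, first sample until $|t|$ has been *located* to within a constant factor. Then *estimate* $t^2$ by the product of two fresh sample means. The result is crude, but it is essentially unbiased, and its size is at most inversely proportional to the number of samples read, up to a logarithm. This expresses the energy of every sparse signal as a nonnegative combination of finitely many fixed scalar sums, up to a negligible error. A Chernoff bound controls all of these sums at once. As a by-product, the factor $\ell^3\log^6W$ of [2] becomes $\ell\log^4W$.

The closest earlier argument, and the most elementary one we know, is that of Haviv and Regev [5] for subsampled Fourier matrices, which builds on Bourgain [6]. We take from it the use of Maurey's sampling method [7] to sort rows by the first scale at which they look large, and the balance between amplitude and counting at each scale. In [5], one accurate approximation is selected at each scale, and the coordinates where it fails are tracked. For distortion $\gamma$, this costs a factor $\gamma^{-4}$ [5, Sec. 3]. Reducing the cost to $\gamma^{-2}\log^2(1/\gamma)$ takes a further telescoping decomposition inside each scale [5, Sec. 4]. We select no approximation. Our estimation errors cancel on averaging, so the accuracy of a sample never depends on $\gamma$. The exceptional coordinates and the telescoping decomposition both disappear, and the factor $\gamma^{-2}$ comes out directly.

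Other routes use more machinery. Generic chaining underlies [8], [9] and [10]. In particular, for independent, identically distributed rows, a bound like our Lemma 3 with finer logarithms is [10, Theorem 1.1]. The recent entropic descent argument of [11] obtains sharper logarithms for subsampled flat transforms, using an adaptive predictor and a second independent sample. The distortion factor proved there is $\gamma^{-5}$.

Finally, several of our devices are classical. Two-stage sampling goes back to Stein [12]. Averaging a union bound over Maurey samples appears in the margin bounds of [13]. The splitting of dependent sums into residue classes is due to Hoeffding [14].

## II. The Demodulator Matrix

We recall the discrete model of [1], [2]. Let $W\ge2$, assume as in [2] that $R$ divides $W$, and put $N=W/R$. The *modulating sequence* (MS) is a random vector $(\varepsilon_0,\dots,\varepsilon_{W-1})$ with entries $\pm1$. The demodulator is the $R\times W$ matrix $\Phi=HDF$. Here $F$ is the unitary Fourier matrix, $D=\operatorname{diag}(\varepsilon_j)$, and $H$ sums consecutive blocks of $N$ coordinates. The entries of $\Phi$ are

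$$
\varphi_{r\omega}=\frac1{\sqrt W}\sum_{j=rN}^{rN+N-1}\varepsilon_j\,e^{-2\pi \mathrm i j\omega/W},\qquad 0\le r<R,\quad \omega\in\mathbb Z/W\mathbb Z. \tag{1}
$$

For every realization of the MS,

$$
|\varphi_{r\omega}|^2\le N/R\qquad\text{and}\qquad \|\Phi\|^2=\|H\|^2=N. \tag{2}
$$

We write $\Delta=\mathbb E[\Phi^*\Phi]-I$. In the expansion of $\Phi^*\Phi$, the terms containing $\varepsilon_j^2=1$ sum to $I$, so this is the matrix $\Delta$ of [2]. Logarithms are natural unless a base is shown, and $\mathrm C,\mathrm C_1,\mathrm C_2$ are absolute constants.

## III. The RIP for the Constrained Random Demodulator

Fix a sparsity $S\ge1$. For a Hermitian matrix $A$, let $|||A|||$ be the maximum of $|x^*Ax|$ over unit vectors $x\in\mathbb C^W$ with at most $S$ nonzero entries. The restricted isometry constant of $\Phi$ is $\delta_S=|||\Phi^*\Phi-I|||$.

A sequence $(X_j)$ has *dependence distance at most $q$* if, for every $h$, the family $(X_j)_{j\le h}$ is independent of the family $(X_j)_{j\ge h+q}$. By induction, the terms in each residue class modulo $q$ are then mutually independent. Applying a function to each term preserves the property.

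**Theorem 1** (RIP for the CRD). *Suppose that the MS has dependence distance at most $\ell$ and that its entries have a common mean. Let $|||\Delta|||<\delta<1$. If $R$ divides $W$ and*

$$
R\ge \mathrm C\,\ell\,(\delta-|||\Delta|||)^{-2}\,S\log^4W, \tag{3}
$$

*then $\delta_S\le\delta$ with probability at least $1-W^{-1}$.*

Since $\ell\ge1$ and $W\ge2$, the rate condition of [2, Theorem 1] implies (3) after a change of constant. The modulating signs considered in [2] are fair, so their common mean is zero. We need neither stationarity nor the assumption in [3] that $\ell$ divides $W/R$.

The dependence distance is described in [2] in terms of pairs of entries. It has to be understood jointly, as above, and this is how [3, Sec. III-A] uses it to obtain independent rows. The following example shows that the theorem of [2] would be false under pairwise independence alone.

Let $W=2^n$ and $R=W/2$, and let $\sigma_0,\dots,\sigma_n$ be independent fair signs. For $j$ with binary digits $j_0,\dots,j_{n-1}$, least significant first, set $\varepsilon_j=\sigma_n\prod_{h<n}\sigma_h^{j_h}$. These signs are fair and pairwise independent, so $\Delta=0$. However, $\varphi_{r0}=W^{-1/2}(1+\sigma_0)\varepsilon_{2r}$. Column $0$ therefore has squared norm $0$ or $2$, and $\delta_1\ge1$ for every realization.

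This MS trivially has dependence distance at most $W$. Hence the example also shows that $\ell$ in (3) cannot be replaced by $\ell^c$ for any fixed $c<1$.

## IV. Proof by Two-Stage Estimation

### A. A Scalar Tail Bound

We begin with the standard Chernoff bound. It is the only concentration inequality we use.

**Lemma 1.** *Let $X_1,\dots,X_n\in[-b,b]$ have dependence distance at most $q$, and put $T=\sum_j(X_j-\mathbb EX_j)$. For $u>0$ and $0<\lambda\le1$, each of the following holds with probability at least $1-2e^{-u}$:*

$$
|T|\le\frac\lambda b\sum_j\mathbb EX_j^2+\frac{qbu}{\lambda}, \tag{4}
$$

$$
|T|\le 2b\sqrt{qnu}. \tag{5}
$$

*Proof.* Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm\lambda(X_j-\mathbb EX_j)/b}\le e^{\lambda^2\mathbb EX_j^2/b^2}$. Hölder's inequality across the $q$ residue classes, and independence within each class, give

$$
\mathbb E\exp\Big(\pm\frac{\lambda T}{qb}\Big)\le\exp\Big(\frac{\lambda^2}{qb^2}\sum_j\mathbb EX_j^2\Big).
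$$

Markov's inequality yields (4). If $qu\le n$, take $\lambda=\sqrt{qu/n}$ to get (5). Otherwise (5) follows from $|T|\le2bn$. ∎

### B. Estimating a Square

**Lemma 2.** *Let $J\ge1$ be an integer, and put $m_k=64J\cdot4^k$ and $b_k=49\cdot4^{-k}$. There are functions $g_k:[-1,1]^{m_k}\to[0,b_k]$, $1\le k\le J$, such that every i.i.d. sequence $\xi_1,\xi_2,\dots$ in $[-1,1]$, with mean $t$, satisfies*

$$
\Big|\,t^2-\sum_{k=1}^J\mathbb E\,g_k(\xi_1,\dots,\xi_{m_k})\Big|\le10\cdot4^{-J}.
$$

*Proof.* In round $k=1,\dots,J$, read three fresh batches of $16J\cdot4^k$ samples each, and call their averages $A_k,U_k,V_k$. The first $k$ rounds read at most $m_k$ samples. Let $\tau$ be the first $k$ with $|A_k|\ge2\cdot2^{-k}$, and let $\tau=\infty$ if there is none. Define

$$
g_k=\begin{cases}U_kV_k&\text{if }\tau=k\text{ and }0\le U_kV_k\le b_k,\\0&\text{otherwise.}\end{cases}
$$

This rule does not depend on the law of the samples.

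Put $Y=U_\tau V_\tau$ if $\tau\le J$, and $Y=t^2$ if $\tau=\infty$. For each $k$, the variables $\tau,U_k,V_k$ are independent. Hence $\mathbb EY=t^2$.

Let $\mathcal G$ be the event that $A_k,U_k,V_k$ lie within $2^{-k}$ of $t$ for all $k\le J$. By (5) with $q=b=1$ and $u=4J$, we have $\mathbb P(\mathcal G^c)\le6Je^{-4J}\le4^{-J}$. On $\mathcal G$ there are two cases.

- If $\tau=k\le J$, then $2^{-k}\le|t|\le6\cdot2^{-k}$. The upper bound is trivial for $k=1$, and otherwise holds because round $k-1$ did not stop. Thus $U_k$ and $V_k$ cannot have opposite signs, and both have modulus at most $7\cdot2^{-k}$. So $U_kV_k\in[0,b_k]$ and $\sum_hg_h=Y$.
- If $\tau=\infty$, then $|t|\le3\cdot2^{-J}$. So $|Y-\sum_hg_h|=t^2\le9\cdot4^{-J}$.

Off $\mathcal G$ we still have $|Y-\sum_hg_h|\le1$, because the sum is either $0$ or $Y$. Taking expectations proves the lemma. ∎

### C. From Scalar Sums to All Signals

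The product $b_km_k=3136J$ does not depend on $k$. The small range of $g_k$ therefore pays for a union bound over all choices of its $m_k$ inputs.

**Lemma 3.** *Let $d\ge2$, and let $(a_r)$ be a sequence of $R$ random vectors in $[-1,1]^d$ with dependence distance at most $q$. Put $Q(p)=\sum_r\langle a_r,p\rangle^2$, and fix $0<\lambda\le1$. With probability at least $1-1/d$, every probability vector $p\in\mathbb R^d$ satisfies*

$$
|Q(p)-\mathbb EQ(p)|\le\lambda\,\mathbb EQ(p)+\frac{\mathrm C_1\,q\log^2(2R)\log d}{\lambda}.
$$

*Proof.* Use Lemma 2 with $J=\lceil\log_4(2R)\rceil$. For $k\le J$ and each word $z\in\{1,\dots,d\}^{m_k}$, set

$$
G_k(z)=\sum_r g_k\big(a_r(z_1),\dots,a_r(z_{m_k})\big).
$$

Since $0\le g_k\le b_k$, we have $g_k^2\le b_kg_k$. Apply (4) with $u=2m_k\log d$ and take a union bound. Except with probability $2\sum_kd^{-m_k}\le1/d$, all $k$ and $z$ satisfy

$$
|G_k(z)-\mathbb EG_k(z)|\le\lambda\,\mathbb EG_k(z)+\frac{6272\,qJ\log d}{\lambda}. \tag{6}
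$$

This event does not involve $p$.

Now let $p$ be any probability vector, and put

$$
P(p)=\sum_{k=1}^J\sum_z p_{z_1}\cdots p_{z_{m_k}}\,G_k(z).
$$

For each $k$, the weights are nonnegative and sum to one. Averaging (6) over $z$ and summing over $k$ gives

$$
|P(p)-\mathbb EP(p)|\le\lambda\,\mathbb EP(p)+\frac{6272\,qJ^2\log d}{\lambda}. \tag{7}
$$

If $a_r$ is held fixed and letters $z_1,z_2,\dots$ are drawn independently from $p$, then the numbers $a_r(z_j)$ are i.i.d. with mean $\langle a_r,p\rangle$. Lemma 2, applied to each $r$, shows that $|P(p)-Q(p)|\le10R\cdot4^{-J}\le5$ for every realization of the vectors. It follows that $|\mathbb EP(p)-\mathbb EQ(p)|\le5$ as well. Replacing $P$ by $Q$ in (7) thus adds at most $15$ to the right side, which is absorbed into $\mathrm C_1$. ∎

### D. Proof of Theorem 1

Put $\gamma=\delta-|||\Delta|||$ and $L=\log(8W^4)$. Every $S$-sparse unit vector $x$ satisfies

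$$
\big|\mathbb E\|\Phi x\|_2^2-1\big|\le|||\Delta|||<1. \tag{8}
$$

As in [1], [3], we first bound the entries of $\Phi$ and discard the rows where the bound fails.

*Entries.* Since the signs have a common mean, (1) shows that $|\mathbb E\varphi_{r\omega}|$ does not depend on $r$. By (8), $R|\mathbb E\varphi_{r\omega}|^2\le\mathbb E\|\Phi e_\omega\|_2^2\le2$. Apply (5) to the real and imaginary parts of (1), with $n=N$, $b=W^{-1/2}$, $q=\ell$ and $u=L$. Except with probability $4RWe^{-L}\le1/(2W^2)$, all entries satisfy

$$
|\varphi_{r\omega}|\le\sqrt{2/R}+\sqrt{8\ell L/R}\le4\sqrt{\ell L/R}.
$$

By (2), they are then all at most $K$ in modulus, where $K^2=\min(16\ell L,\,N)/R$.

*Rows.* Form $\Psi$ from $\Phi$ by setting to zero every row that has an entry of modulus greater than $K$. Then $\mathbb P(\Psi\ne\Phi)\le1/(2W^2)$. By (2), every unit vector $x$ satisfies

$$
0\le\mathbb E\|\Phi x\|_2^2-\mathbb E\|\Psi x\|_2^2\le N\,\mathbb P(\Psi\ne\Phi)\le1/R. \tag{9}
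$$

Each row of $\Psi$ is a function of its own block of $N$ signs. Blocks whose indices differ by at least $q$ are at distance at least $(q-1)N+1$. The rows therefore have dependence distance at most $q=1+\lceil(\ell-1)/N\rceil$. Since $q\le2+\ell/N$,

$$
qK^2\le(32\ell L+\ell)/R\le33\ell L/R. \tag{10}
$$

*Signals.* Let $d=4W$, and list the vectors $\pm e_\omega,\pm\mathrm ie_\omega$ as $v_1,\dots,v_d$. An $S$-sparse unit vector $x$ has $\sum_\omega(|\operatorname{Re}x_\omega|+|\operatorname{Im}x_\omega|)\le\sqrt{2S}$. Hence $x=\sqrt{2S}\sum_sp_sv_s$ for some probability vector $p$, with any spare mass split equally between $e_0$ and $-e_0$. Define $a_r,a_r'\in[-1,1]^d$ by $a_r(s)+\mathrm ia_r'(s)=(\Psi v_s)_r/K$. Then

$$
\|\Psi x\|_2^2=2SK^2\sum_r\big(\langle a_r,p\rangle^2+\langle a_r',p\rangle^2\big).
$$

Apply Lemma 3 to $(a_r)$ and to $(a_r')$ with $\lambda=\gamma/4$. Both conclusions hold, and $\Psi=\Phi$, except with probability $2/d+1/(2W^2)\le1/W$. By (8) and (9), $\mathbb E\|\Psi x\|_2^2\le2$. So on this event, every $S$-sparse unit vector $x$ satisfies

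$$
\begin{aligned}
\big|\|\Phi x\|_2^2-\mathbb E\|\Phi x\|_2^2\big|
&\le\frac\gamma2+\frac{16\,\mathrm C_1S\,qK^2\log^2(2R)\log(4W)}{\gamma}+\frac1R\\
&\le\frac\gamma2+\frac{\mathrm C_2\,\ell S\log^4W}{\gamma R},
\end{aligned}
$$

where we used (9), (10) and $R\le W$. If (3) holds with $\mathrm C=2\mathrm C_2$, the right side is at most $\gamma$. Together with (8), this gives $\delta_S\le\gamma+|||\Delta|||=\delta$. ∎

## V. Conclusion

We have proved the RIP for the CRD from a scalar Chernoff bound, for modulating signs with a common mean and a finite dependence distance. The required rate is linear in that distance, and no smaller power is possible in general. The simplification comes from asking the Maurey estimate of each squared measurement to be nearly unbiased rather than accurate. The passage from finitely many scalar inequalities to all sparse signals is then a single averaging step.
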